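\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref,thm-restate}
\usepackage[capitalize,nameinlink]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\FF}{\mathbf{F}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\KL}{\operatorname{KL}}

\title{On the Sharp Size of One-Sided and Two-Sided\\ Sparsifiers of Binary Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one-sided $\alpha$-sparsifier of a linear code $\calC\subseteq\FF_2^n$ is a set of coordinates that carries at least an $\alpha$ fraction of the weight of every codeword. Grigorescu and Moayyedi (arXiv:2510.03184), building on work of Oveis Gharan and Sahami, identify the $\frac12$-sparsifiers with the heaviest elements of the cosets of $\calC$. We ask how small a sparsifier can be guaranteed for other values of $\alpha$, where this description is lost. We show that every binary linear code of dimension $k$ has a one-sided $\alpha$-sparsifier of size at most $\alpha n+(1+o(1))\sqrt{2\ln 2\cdot\alpha(1-\alpha)kn}$ when $k=o(\alpha(1-\alpha)n)$, and that the constant is optimal when also $k/\sqrt n\to\infty$. The same constant governs two-sided sparsification: as $\eps\to0$, every weighted binary linear code has a $(1\pm\eps)$-sparsifier with at most $(2\ln2+o(1))k/\eps^2$ coordinates. This matches the Gilbert--Varshamov bound, and we show that it is optimal when $k$ is large in terms of $\eps$. Our results concern existence and do not give polynomial-time algorithms.
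\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\calC\subseteq\FF_2^n$ be a linear code of dimension $k\ge1$, and let $\alpha\in(0,1)$. A set $S\subseteq[n]$ is a \emph{one-sided $\alpha$-sparsifier} of $\calC$ if $\wt(c_S)\ge\alpha\cdot\wt(c)$ for every $c\in\calC$, where $c_S$ is the restriction of $c$ to $S$. A \emph{two-sided $\eps$-sparsifier} may also reweight the coordinates that it keeps, and must preserve the weight of every codeword within a factor $1\pm\eps$.

Two-sided code sparsifiers were introduced by Khanna, Putterman and Sudan~\cite{KPS24}, who obtained size $\widetilde O(k/\eps^2)$. Basu, Kothari, Meka and Tudose~\cite{BKMT26} improved this to $O(k/\eps^2)$, with an unspecified constant, by adapting a method of Reis and Rothvoss~\cite{RR26}. Oveis Gharan and Sahami~\cite{OS25} observed that a heaviest element of a coset of $\calC$ is a one-sided $\frac12$-sparsifier, and deduced that there is one of size at most $n/2+\sqrt{kn\ln2/2}$. Grigorescu and Moayyedi~\cite{GM25} proved that all $\frac12$-sparsifiers arise in this way, and that finding a smallest one is NP-hard.

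By their characterisation, the smallest size of a $\frac12$-sparsifier is $n$ minus the covering radius of $\calC$. The worst case at $\alpha=\frac12$ is therefore described by the sphere-covering bound, which linear codes attain asymptotically~\cite{Coh83}. The characterisation is special to $\alpha=\frac12$, and this suggests the following question.

\begin{quote}
\underline{Extremal Sparsifier Problem}\\
\textbf{Given:} A length $n$, a dimension $k$, and a fraction $\alpha$.\\
\textbf{Determine:} The least $m$ such that every binary linear code with these parameters has a one-sided $\alpha$-sparsifier of size at most $m$. How does $m$ compare with the size needed for a two-sided guarantee?
\end{quote}

We are not aware of earlier sharp bounds for any $\alpha\ne\frac12$, or for two-sided sparsifiers of general binary linear codes. We answer the question in the low-rate regime.

\begin{restatable}[One-sided sparsifiers]{theorem}{thmone}\label{thm:one}
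Let $\alpha\in(0,1)$ and $v=\alpha(1-\alpha)$. Every linear code $\calC\subseteq\FF_2^n$ of dimension $k\ge1$ has a one-sided $\alpha$-sparsifier of size at most
\[
\alpha n+\sqrt{2\ln2\cdot vkn}+O\bigl(k^{11/20}(vn)^{9/20}+k\bigr),
\]
where the implied constant is absolute.
\end{restatable}

The last term is $o(\sqrt{vkn})$ when $k=o(vn)$. For example, at $\alpha=\frac14$ and low rate, applying~\cite{OS25} twice gives about $n/4+0.71\sqrt{kn}$, while \cref{thm:one} gives about $n/4+0.51\sqrt{kn}$.

To compare with two-sided sparsifiers, give each of the $m$ coordinates of a one-sided sparsifier the weight $n/m$. No codeword then loses more than a fraction $\eps=1-\alpha n/m$ of its weight, and for small $\alpha$ the bound of \cref{thm:one} reads $m\approx2\ln2\cdot k/\eps^2$. If non-uniform weights are allowed, this many coordinates suffice to control both sides.

\begin{restatable}[Two-sided sparsifiers]{theorem}{thmtwo}\label{thm:two}
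For every $\eta>0$ there is $\eps_0>0$ such that, for all $0<\eps<\eps_0$ and $k\ge1$, every binary linear code of dimension $k$ with nonnegative weights on its coordinates has a two-sided $\eps$-sparsifier of size at most $(2\ln2+\eta)k/\eps^2$.
\end{restatable}

The quantity $(2\ln2+o(1))k/\eps^2$ is the length of the $\eps$-balanced codes supplied by the Gilbert--Varshamov bound, and these are sparsifiers of the Hadamard code. \Cref{thm:two} extends that bound to every binary linear code. Equivalently (see~\cite{KPS24}), every weighted Cayley graph on $\FF_2^k$ has a spectral sparsifier with this many generators. Neither constant can be lowered.

\begin{restatable}[Optimality]{theorem}{thmlower}\label{thm:lower}
For every $\eta\in(0,1)$ there are $M_0,\eps_0>0$ for which the following hold.
\begin{enumerate}
\item Let $\alpha\in(0,1)$ and $v=\alpha(1-\alpha)$. If $M_0\sqrt n\le k\le vn/M_0$, then some binary linear code of length $n$ and dimension $k$ has no one-sided $\alpha$-sparsifier of size at most $\alpha n+(1-\eta)\sqrt{2\ln2\cdot vkn}$.
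\item If $0<\eps<\eps_0$ and $k$ is large in terms of $\eps$ and $\eta$, then some binary linear code of dimension $k$, with unit weights, has no two-sided $\eps$-sparsifier of size at most $(1-\eta)\,2\ln2\cdot k/\eps^2$.
\end{enumerate}
\end{restatable}

The second part does not assert that the Gilbert--Varshamov bound is tight, since a sparsifier may use only the coordinates of the given code.

Our upper bounds start from the coset argument of~\cite{OS25}, in the form for symmetric random variables that is also used in~\cite{BKMT26}. We apply it to Gaussian noise, and pass to the asymmetric noise of sampling by Lindeberg's method for a partition function, as in the study of spin glasses and sparse graphs~\cite{Cha05,DMS17}. Passing from one side to two is a step of~\cite{RR26,BKMT26} as well, where it costs a constant factor. We avoid that loss by using a correlation inequality of Nakamura and Tsuji~\cite{NT25}, with sampling rates chosen by a fixed-point argument reminiscent of Lewis weights~\cite{Lew78}.

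\subsection{Preliminaries}\label{sec:prelims}

All codes are binary and linear, and we identify a string with its support. For $x\in\RR^n$ and $U\subseteq[n]$ we write $x(U)=\sum_{i\in U}x_i$; in particular, $x(c)$ is the $x$-weight of the string $c$. The symbol $\circ$ is the coordinatewise product and $\|\cdot\|$ is the Euclidean norm. As in~\cite{GM25}, one-sided $\alpha$-sparsifiers are also called \emph{$\alpha$-thick} sets. A superset of an $\alpha$-thick set is $\alpha$-thick.

\begin{definition}
Let $a\in\RR_{\ge0}^n$. A \textbf{two-sided $\eps$-sparsifier} of $(\calC,a)$ is a vector $a'\in\RR_{\ge0}^n$ with $\supp a'\subseteq\supp a$ such that
\[
|a'(c)-a(c)|\le\eps\,a(c)\qquad\text{for all }c\in\calC.
\]
Its size is $|\supp a'|$.
\end{definition}

Let $z(c)=((-1)^{c_i})_{i\in[n]}$, and let $x^c=x\circ z(c)$ be the vector $x$ with its signs flipped on $c$. Then
\begin{equation}\label{eq:flip}
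x^c(c')=x(c+c')-x(c).
\end{equation}

We write $\gamma$ for the standard Gaussian measure. A \emph{Gaussian vector} has independent centred normal coordinates, possibly of variance zero, and its \emph{total variance} is the sum of their variances. We use three results from the literature.

\begin{theorem}[{\cite[Theorem 1.5 and Remark 1.6]{BKMT26}}]\label{thm:bkmt}
There is an absolute constant $A_0$ such that, for $\eps\in(0,1)$, every weighted code of dimension at most $k$ has a two-sided $\eps$-sparsifier of size at most $A_0k/\eps^2$.
\end{theorem}

\begin{theorem}[\cite{NT25}]\label{thm:nt}
Let $h_1,h_2:\RR^n\to[0,\infty)$ be log-concave and $\gamma$-integrable, with $\int x\,h_i(x)\,d\gamma(x)=0$ for $i=1,2$. Then $\int h_1h_2\,d\gamma\ge\int h_1\,d\gamma\int h_2\,d\gamma$.
\end{theorem}

This is Theorem 2.4 together with Lemma 2.6 of~\cite{NT25}, applied to the two functions $h_i(x)e^{-\|x\|^2/2}$ with the data of their Section 2.2 and all covariances equal to the identity.

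\begin{theorem}[\cite{Edm65}]\label{thm:edmonds}
A matroid on a set $E$ with rank function $\rho$ has $D$ pairwise disjoint bases if $|E\setminus F|\ge D(\rho(E)-\rho(F))$ for all $F\subseteq E$.
\end{theorem}

\subsection{Organization}
\Cref{sec:structure} develops the substitutes for the coset characterisation. We use them to construct one-sided sparsifiers in \cref{sec:one} and two-sided sparsifiers in \cref{sec:two}. The lower bounds are proved in \cref{sec:lower}.

\section{Sign Flips Beyond Cosets}\label{sec:structure}

The argument of~\cite{OS25} shows that a uniformly random set is $\frac12$-thick with probability at least $2^{-k}$. We need two versions of this fact. The first is smooth, and the second gives each codeword $c$ an allowance $b(c)$.

\begin{lemma}\label{lem:flip}
Let $J$ be a Gaussian vector of total variance at most $\sigma^2$.
\begin{enumerate}
\item For $\beta>0$ and $Z(x)=\sum_{c\in\calC}e^{-\beta x(c)}$, we have $\EE[1/Z(J)]=1/|\calC|$.
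\item Let $b\in\RR^n_{\ge0}$ and $K=\{x: x(c)+b(c)\ge0\text{ for all }c\in\calC\}$. For $\kappa>0$ and $\eta\in(0,1)$,
\[
(1-\eta)\ln\frac1{\Pr[J\in K]}\le\ln\sum_{c\in\calC}e^{-\kappa b(c)}+\frac{\kappa^2\sigma^2}{2\eta}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Each $J^c$ has the same law as $J$. By~\eqref{eq:flip} we have $Z(x^c)=e^{\beta x(c)}Z(x)$, so $\sum_{c\in\calC}1/Z(x^c)=1$. Taking expectations gives the first part.

For the second, fix $x$ and let $c^*\in\calC$ minimise $x(c)+b(c)$. For every $c\in\calC$,
\[
x^{c^*}(c)=x(c^*+c)-x(c^*)\ge b(c^*)-b(c^*+c)\ge-b(c),
\]
so $x^{c^*}\in K$. Taking $c=c^*$ in the first inequality also gives $x^{c^*}(c^*)\ge b(c^*)$. A union bound over the value of $c^*$ yields
\[
1\le\sum_{c\in\calC}\Pr[J\in K,\ J(c)\ge b(c)]\le\Pr[J\in K]^{1-\eta}\sum_{c\in\calC}\Pr[J(c)\ge b(c)]^{\eta}.
\]
Now use $\Pr[J(c)\ge b(c)]\le\exp(-\lambda b(c)+\lambda^2\sigma^2/2)$ with $\lambda=\kappa/\eta$.
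\end{proof}

Sampling a coordinate with probability other than $\frac12$ produces noise that is not symmetric. The next lemma transfers information from Gaussian noise to such noise. Its error is multiplicative, which is needed because the expectations involved are exponentially small.

\begin{lemma}\label{lem:transfer}
Let $Z(x)$ be a finite positive combination of functions $e^{\beta\langle u,x\rangle}$ with $u\in[-1,1]^n$, and suppose that $Z\ge1$ everywhere. Let $X$ have independent, finitely supported, centred coordinates with $|X_i|\le B$, where $0<\beta B\le1$. Let $J$ be the Gaussian vector with the same variances, and suppose that its total variance is at most $\sigma^2$ and that $\EE[1/Z(J)]\ge e^{-\Gamma_0}$. Put
\[
\Gamma=\Gamma_0+A_1\beta^3B\sigma^2,
\]
where $A_1$ is a suitable absolute constant. Then there is a distribution $\pi$ on the possible values of $X$ such that
\[
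\EE_\pi\ln Z\le\Gamma,\qquad\text{and}\qquad\EE_\pi F\le\Gamma+\ln\EE\,e^{F(X)}\quad\text{for every function }F.
\]
\end{lemma}
\begin{proof}
Fix all coordinates except the $i$-th, and let $g(t)$ be $1/Z$ as a function of that coordinate. The $r$-th derivative of $Z$ in this coordinate is at most $\beta^rZ$ in absolute value. Hence $|g'''|\le13\beta^3g$ and $e^{-\beta|t|}\le g(t)/g(0)\le e^{\beta|t|}$. The variables $X_i$ and $J_i$ have the same mean and the same variance $s_i^2\le B^2$, so Taylor's theorem gives
\[
\EE g(J_i)-\EE g(X_i)\le\tfrac{13}{6}\beta^3g(0)\,\EE\bigl[|J_i|^3e^{\beta|J_i|}+|X_i|^3e^{\beta|X_i|}\bigr]=O(\beta^3Bs_i^2)\,g(0).
\]
Since $g(0)\le e\,\EE g(X_i)$, we obtain $\EE g(J_i)\le\exp(A_1\beta^3Bs_i^2)\,\EE g(X_i)$. Replacing the coordinates one at a time shows that $\EE[1/Z(X)]\ge e^{-\Gamma}$.

Let $P$ be the law of $X$, and let $\pi$ have density proportional to $1/Z$ with respect to $P$. Then
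\[
\KL(\pi\|P)+\EE_\pi\ln Z=-\ln\EE[1/Z(X)]\le\Gamma.
\]
Both terms on the left are nonnegative, so each is at most $\Gamma$. The last claim follows from the entropy inequality $\EE_\pi F\le\KL(\pi\|P)+\ln\EE_Pe^F$.
\end{proof}

We end the section by passing from one side to two, for Gaussian noise. The numbers $p_i$ below will become sampling rates, and $d$ plays the role of $k\ln2$.

\begin{lemma}\label{lem:gauss}
Let $E\subseteq[n]$ be nonempty. Let $a$ vanish outside $E$ and satisfy $0<a_i\le1$ on $E$, and let $b\in\RR_{\ge0}^n$. For $\eta,p_0\in(0,1)$ and $\eps,\kappa>0$, put
\begin{equation}\label{eq:d}
d=\frac1{1-\eta}\Bigl(\ln\sum_{c\in\calC}e^{-\kappa b(c)}+\frac{\kappa^2|E|}{2\eta p_0}\Bigr).
\end{equation}
There are numbers $p_i\ge p_0$, for $i\in E$, with $\sum_ip_i\le p_0|E|+2d/\eps^2$ and the following property. The Gaussian vector $J$ with variances $a_i^2/p_i$ on $E$, and zero elsewhere, satisfies
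\[
\Pr\bigl[\,|J(c)|\le\eps a(c)+b(c)\text{ for all }c\in\calC\,\bigr]\ge e^{-2d}.
\]
\end{lemma}
\begin{proof}
Let $Q=\{q\in\RR_{\ge0}^E:\sum_iq_i\le2d\}$. For $q\in Q$, put $p_i=p_0+q_i/\eps^2$ and $s_i=a_i/\sqrt{p_i}$, and define
\[
K_q=\{g\in\RR^E:(s\circ g)(c)+b(c)\ge0\text{ for all }c\in\calC\},
\]
where $s\circ g$ is extended by zero outside $E$. Since $\|s\|^2\le|E|/p_0$, \cref{lem:flip} gives $\gamma(K_q)\ge e^{-d}$. Let $m(q)$ be the mean of a standard Gaussian $g$ conditioned on $K_q$. For $m=m(q)$, Jensen's inequality gives
\[
e^{\|m\|^2}\le\EE\bigl[e^{\langle m,g\rangle}\mid g\in K_q\bigr]\le e^{\|m\|^2/2}/\gamma(K_q),
\]
so $\|m\|^2\le2d$. Thus $q\mapsto m(q)\circ m(q)$ maps $Q$ to itself.

This map is continuous by dominated convergence. Indeed, the constraints with $c_E=0$ always hold, so as $q'\to q$ the indicator of $K_{q'}$ converges to that of $K_q$ outside finitely many hyperplanes. By Brouwer's theorem the map has a fixed point $q$. For this $q$, writing $m=m(q)$, we have $s_i|m_i|=a_i\sqrt{q_i/p_i}\le\eps a_i$.

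The function $h(x)=\mathbf 1_{K_q}(x+m)\,e^{-\langle m,x\rangle-\|m\|^2/2}$ is log-concave. A change of variables gives $\int h\,d\gamma=\gamma(K_q)$ and $\int x\,h(x)\,d\gamma=0$. Applying \cref{thm:nt} to $h(x)$ and $h(-x)$, we get
\[
e^{-\|m\|^2}\,\gamma\{g: m+g\in K_q\text{ and }m-g\in K_q\}\ge\gamma(K_q)^2\ge e^{-2d}.
\]
Every $g$ in this set satisfies $|(s\circ g)(c)|\le(s\circ m)(c)+b(c)\le\eps a(c)+b(c)$ for all $c\in\calC$.
\end{proof}

\section{Optimal One-Sided Sparsifiers (Proof of Theorem~\ref{thm:one})}\label{sec:one}

Repeated halving gives the right order of magnitude. We will apply it only to a small set of exceptional coordinates.

\begin{lemma}\label{lem:crude}
Let $k\ge1$. Every code of length $n$ and dimension at most $k$ has an $\alpha$-thick set of size at most $\alpha n+O(\sqrt{vkn}+k)$, where $v=\alpha(1-\alpha)$.
\end{lemma}
\begin{proof}
Start with $S=\emptyset$, $E_0=[n]$ and $\alpha_0=\alpha$, and write $n_t=|E_t|$. We maintain the invariant that adding to $S$ any $\alpha_t$-thick set of the projection of $\calC$ onto $E_t$ gives an $\alpha$-thick set of $\calC$. By~\cite{OS25}, after adding coordinates if necessary, this projection has a $\frac12$-thick set $H$ with $n_t/2\le|H|\le n_t/2+\sqrt{kn_t}$.
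\begin{itemize}
\item If $\alpha_t\le\frac12$, let $E_{t+1}=H$ and $\alpha_{t+1}=2\alpha_t$.
\item If $\alpha_t>\frac12$, add $H$ to $S$, and let $E_{t+1}=E_t\setminus H$ and $\alpha_{t+1}=2\alpha_t-1$.
\end{itemize}
The invariant is preserved. In the second case this is because $x+(2\alpha_t-1)(w-x)\ge\alpha_tw$ whenever $x\ge w/2$.

Let $\mu_t=\min(\alpha_t,1-\alpha_t)$. Step $t$ increases $|S|+\alpha_tn_t$ by $2\mu_t(|H|-n_t/2)\le2\mu_t\sqrt{kn_t}$. Since $\mu_0\le2v$ and $\mu_{t+1}\le2\mu_t$, we have $2\mu_t\le\min(1,2^{t+2}v)$. Also $\sqrt{n_{t+1}}\le(\sqrt{n_t}+\sqrt k)/\sqrt2$, so $\sqrt{n_t}\le2^{-t/2}\sqrt n+3\sqrt k$. Stop at the first $t$ with $2^{-t}n\le k$, and add all of $E_t$ to $S$. Then
\[
|S|-\alpha n\le16k+4\sqrt{kn}\sum_{t\ge0}2^{-t/2}\min(1,2^{t+2}v)=O(\sqrt{vkn}+k).\qedhere
\]
\end{proof}

\thmone*
\begin{proof}
Let $M=vn/k$. By \cref{lem:crude} we may assume that $M\ge2$. Set
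\[
\delta=vM^{-11/20},\qquad\beta=M^{-7/20},\qquad\alpha'=\alpha+\delta<1.
\]
Let $R$ contain each coordinate independently with probability $\alpha'$, and let $X_i=\mathbf 1_R(i)-\alpha'$. Each $X_i$ has variance at most $v+\delta\le2v$. By \cref{lem:flip}, we may apply \cref{lem:transfer} to $Z(x)=\sum_{c\in\calC}e^{-\beta x(c)}$ with $B=1$ and $\Gamma_0=k\ln2$. This gives a distribution $\pi$ with
\[
\Gamma=k\ln2+O(kM^{-1/20}).
\]

We first turn an arbitrary outcome $X$ into an $\alpha$-thick set. Let $\Delta=\ln Z(X)/\beta$, so that $X(c)\ge-\Delta$ for all $c\in\calC$. Start with $U=\emptyset$. While some $c\in\calC$ has $X(c\setminus U)<-\delta|c\setminus U|$, add its support to $U$. At the end, $X(U)\le-\delta|U|$. A uniformly random word in the span of the chosen codewords vanishes outside $U$ and contains each element of $U$ with probability $\frac12$. Hence $X(U)/2\ge-\Delta$, and so
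\[
\delta|U|\le-X(U)\le2\Delta.
\]
By the stopping rule, every $c\in\calC$ satisfies
\[
\wt(c_{R\setminus U})=X(c\setminus U)+\alpha'|c\setminus U|\ge\alpha|c\setminus U|.
\]
Let $S$ be the union of $R\setminus U$ with the set that \cref{lem:crude} gives for the projection of $\calC$ onto $U$. Then $S$ is $\alpha$-thick. Since $|R\setminus U|=\alpha'(n-|U|)+X([n])-X(U)$, we have
\begin{equation}\label{eq:size}
|S|\le\alpha n+X([n])+\delta n+2\Delta+O\bigl(\sqrt{vk\Delta/\delta}+k\bigr).
\end{equation}

We now average~\eqref{eq:size} over $\pi$. We have $\delta n=kM^{9/20}$ and $\EE_\pi\Delta\le\Gamma/\beta=O(kM^{7/20})$. By concavity, $\EE_\pi\sqrt{vk\Delta/\delta}=O(kM^{9/20})$. For $0<\lambda\le1$ we have
\[
\ln\EE e^{\lambda X_i}\le(v+\delta)(e^\lambda-1-\lambda)\le(v+\delta)\lambda^2(1+\lambda)/2.
\]
Taking $F=\lambda X([n])$ in \cref{lem:transfer}, with $\lambda=\sqrt{2\ln2/M}$, gives
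\[
\EE_\pi X([n])\le\frac\Gamma\lambda+\frac{(v+\delta)n\lambda(1+\lambda)}2=k\sqrt{2M\ln2}+O(kM^{9/20}).
\]
Thus some outcome has $|S|\le\alpha n+k\sqrt{2M\ln2}+O(kM^{9/20})$, which is the stated bound.
\end{proof}

\section{Optimal Two-Sided Sparsifiers (Proof of Theorem~\ref{thm:two})}\label{sec:two}

In the previous proof we removed an additive error $\Delta$ by deleting the supports of violated codewords. With two sides, violations of opposite signs can cancel, and the bound on $|U|$ is lost. We instead shrink the noise by a factor that depends on the coordinate.

\begin{lemma}\label{lem:shrink}
Let $w\in\RR_{\ge0}^n$ and $x\in\RR^n$ satisfy $|x(c)|\le w(c)+\Delta$ for all $c\in\calC$. For every $\eta>0$ there is $t\in[0,1]^n$ such that
\[
|(t\circ x)(c)|\le(1+\eta)w(c)\quad\text{for all }c\in\calC,\qquad\text{and}\qquad\sum_iw_i(1-t_i)\le4\Delta/\eta.
\]
\end{lemma}
\begin{proof}
Minimise $\sum_iw_i(1-t_i)$ over $t\in[0,1]^n$, subject to the first family of inequalities. This linear program is feasible, as $t=0$ shows. By duality, there are multipliers $y_c^+,y_c^-\ge0$ for which its value is the minimum over $t\in[0,1]^n$ of
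\[
\mathcal L(t)=\sum_iw_i(1-t_i)+\sum_it_ix_i(\ell_i^+-\ell_i^-)-(1+\eta)\sum_iw_i(\ell_i^++\ell_i^-),
\]
where $\ell_i^\pm=\sum_{c\in\calC:\,c_i=1}y_c^\pm$. It suffices to find one $t$ with $\mathcal L(t)\le4\Delta/\eta$.

Let $\psi(\ell)=(1-e^{-\eta\ell})/\eta\le\ell$. For each sign, consider the random codeword $\sum_cN_c\,c$, where the $N_c$ are independent Poisson variables with means $\eta y_c^\pm/2$. Its $i$-th coordinate is $1$ with probability $\eta\psi(\ell_i^\pm)/2$. Averaging the hypothesis over this codeword gives
\begin{equation}\label{eq:poisson}
\pm\sum_ix_i\psi(\ell_i^\pm)\le\sum_iw_i\ell_i^\pm+2\Delta/\eta.
\end{equation}
By the mean value theorem, $\psi(\ell_i^+)-\psi(\ell_i^-)=t_i(\ell_i^+-\ell_i^-)$, where $t_i=e^{-\eta\xi_i}$ for some $\xi_i$ between $\ell_i^-$ and $\ell_i^+$. Thus $t_i\in[0,1]$ and $1-t_i\le\eta(\ell_i^++\ell_i^-)$. Write $W=\sum_iw_i(\ell_i^++\ell_i^-)$. For this $t$, the first sum in $\mathcal L(t)$ is at most $\eta W$, and the second is at most $W+4\Delta/\eta$ by~\eqref{eq:poisson}. Hence $\mathcal L(t)\le4\Delta/\eta$.
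\end{proof}

We can now sparsify a set of coordinates whose weights are comparable, leaving a small remainder $r$.

\begin{lemma}\label{lem:window}
In the setting of \cref{lem:gauss}, suppose also that $a_i\ge1/L$ on $E$ and that $\kappa\le\beta\le p_0$. Let $\Gamma=4d+A_1\beta^3|E|/p_0^2$. Then there are nonnegative vectors $u,r$, supported in $E$, such that $r\le\eta^2a$ coordinatewise,
\[
|(u+r-a)(c)|\le(1+\eta)\bigl(\eps a(c)+2b(c)\bigr)\quad\text{for all }c\in\calC,
\]
and
\[
|\supp u|\le(1+\eta)\Bigl(p_0|E|+\frac{2d}{\eps^2}\Bigr)+\frac\Gamma\eta+\frac{4L\Gamma}{\eta^3\eps\beta}.
\]
\end{lemma}
\begin{proof}
Take $p_i$ and $J$ from \cref{lem:gauss}. Independently for $i\in E$, let $X_i=a_i/p_i$ with probability $p_i/(1+p_i)$, and let $X_i=-a_i$ otherwise. Put $X_i=0$ outside $E$. Then $X$ is centred and has the same variances as $J$. Moreover $|X_i|\le1/p_0$, and the total variance is at most $|E|/p_0$.

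Let $w=\eps a+2b$, and let $Z=Z_+Z_-$, where
\[
Z_\pm(x)=\sum_{c\in\calC}e^{\beta(\pm x(c)-w(c))}\ge1.
\]
Expanding the product shows that $Z$ has the form required by \cref{lem:transfer}. On the event of \cref{lem:gauss}, we have $Z_\pm(J)\le\sum_ce^{-\kappa b(c)}\le e^d$. Hence $\EE[1/Z(J)]\ge e^{-4d}$, and \cref{lem:transfer} gives a distribution $\pi$ with the stated $\Gamma$.

Let $Y=|\supp(a+X)|$. Since $\ln\EE e^{\eta Y}\le(e^\eta-1)\sum_ip_i\le\eta(1+\eta)\sum_ip_i$, we have $\EE_\pi Y\le(1+\eta)\sum_ip_i+\Gamma/\eta$. We may therefore fix an outcome $X$ for which
\begin{equation}\label{eq:outcome}
Y+\frac{4L\ln Z(X)}{\eta^3\eps\beta}\le(1+\eta)\sum_ip_i+\frac\Gamma\eta+\frac{4L\Gamma}{\eta^3\eps\beta}.
\end{equation}
It satisfies $|X(c)|\le w(c)+\Delta$ for all $c\in\calC$, with $\Delta=\ln Z(X)/\beta$. Take $t$ from \cref{lem:shrink}, and write
\[
a+t\circ X=t\circ(a+X)+(\mathbf 1-t)\circ a.
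\]
Both terms on the right are nonnegative. Call $i\in E$ exceptional if $1-t_i>\eta^2$. Since $w_i\ge\eps/L$ on $E$, at most $4L\Delta/(\eta^3\eps)$ coordinates are exceptional. Let $r$ be $(\mathbf 1-t)\circ a$ with its exceptional coordinates set to zero, and let $u=a+t\circ X-r$. Then $u+r-a=t\circ X$, and $|\supp u|$ is at most the left side of~\eqref{eq:outcome}.
\end{proof}

It remains to handle weights of very different sizes. As in~\cite{BK96,KPS24}, we group the coordinates by weight. To keep the constant, the dimension of the code must be shared among the groups with almost no double counting. The allowance $b$ achieves this: each group may charge a small part of its error to the heavier groups.

\thmtwo*
\begin{proof}
Fix $\eta\le1/10$ with $1/\eta$ an integer. We construct a sparsifier of accuracy $(1+O(\eta))\eps$ and size $(2\ln2+O(\eta)+o(1))k/\eps^2$. Here $O(\cdot)$ hides absolute constants, and $o(1)$ tends to zero as $\eps\to0$ with $\eta$ fixed, uniformly in $k$, the code and the weights. The theorem then follows by adjusting $\eta$ and $\eps$.

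After applying \cref{thm:bkmt} with accuracy $\eta\eps$, we may assume that all weights $a_i$ are positive, that $\dim\calC\le k$, and that $n\le A_0k/(\eta\eps)^2$. Let $\Lambda=\ln(1/\eps)$, and set
\begin{gather*}
G=\Lambda^4,\qquad N=\eta^{-3},\qquad L=G^N,\qquad D=\lceil(\eps\Lambda)^{-2}\rceil,\qquad T=\lceil2\Lambda\rceil+1,\\
p_0=\eta^3,\qquad\kappa=\eps/\Lambda,\qquad\beta=\eps^{2/3}.
\end{gather*}
For small $\eps$ we have $\kappa\le\beta\le p_0$, $L\ge4$ and $(L/2)^{T-1}\ge D$.

\medskip\noindent\emph{Grouping the coordinates.}
Classify the coordinates by $\lfloor\log_Ga_i\rfloor$ modulo $N$. Some class has at most $n/N=O(\eta k/\eps^2)$ members. After multiplying all weights by a power of $G$, we may assume that this is the class $N-1$, and we set it aside. Coordinates that are set aside will keep their weights. The others are partitioned into the groups
\[
E_j=\{i:L^j\le a_i<\tau_j\},\qquad\tau_j=L^{j+1}/G,\qquad j\in\mathbf Z.
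\]

Let $\rho(F)$ be the dimension of the projection of $\calC$ onto $F$. We choose subsets $E_j'\subseteq E_j$ in decreasing order of $j$. Given the earlier choices, put
\[
H_j=\bigcup_{j'>j}E'_{j'}\ \cup\bigcup_{j'\ge j+T}E_{j'},\qquad\rho_j(F)=\rho(F\cup H_j)-\rho(H_j).
\]
Let $E_j'$ maximise $|F|-D\rho_j(F)$ over $F\subseteq E_j$, and let $k_j=\rho_j(E_j')$. Comparing $E_j'$ with its subsets and using \cref{thm:edmonds}, we see that $E_j'$ contains $D$ disjoint bases for the rank function $\rho_j$. Comparing it with $E_j$, we get
\[
|E_j\setminus E_j'|\le D\rho_j(E_j)\le D\bigl(\rho(E_{\ge j})-\rho(E_{\ge j+T})\bigr),
\]
where $E_{\ge j}=\bigcup_{j'\ge j}E_{j'}$. These bounds sum to at most $DTk=o(k/\eps^2)$, and we set aside all the sets $E_j\setminus E_j'$.

Note that $H_{j-1}=H_j\cup E_j'\cup E_{j+T-1}$. The numbers $k_j'=\rho(H_{j-1})-\rho(H_j)$ therefore satisfy $k_j\le k_j'$ and $\sum_jk_j'\le k$.

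\medskip\noindent\emph{Sharing the dimension.}
Fix $j$ with $E_j'\ne\emptyset$, and let $\calC_j$ be the projection of $\calC$ onto $E_j'\cup H_j$. Define the allowance $b^{(j)}$ to be zero on $E_j'$, and
\[
b^{(j)}_i=\eta\eps\,2^{-h}a_i/\tau_j\qquad\text{for }i\in H_j\cap E_{j+h},\quad h\ge1.
\]
On $H_j\cap E_{j+h}$ it is at least $\theta_h=\frac12\eta\eps G(L/2)^{h-1}$. We claim that
\begin{equation}\label{eq:share}
\ln\sum_{c\in\calC_j}e^{-\kappa b^{(j)}(c)}\le k_j\ln2+\sum_{h\ge1}k'_{j+h}\,e^{-\eta\Lambda h/2}.
\end{equation}

For $h\ge1$, let $B_{h,1},\dots,B_{h,D}$ be the disjoint bases of $E'_{j+h}$ found above. Let $F_h$ be a basis of $E_{j+h+T-1}$ after contracting $H_{j+h}\cup E'_{j+h}$. Since $T\ge2$, the set $F_h$ avoids $E'_{j+h+T-1}\subseteq H_{j+h}$, so all the sets $B_{h,t}$ and $F_h$ are disjoint. For each $t\in[D]$, the set $B_{h,t}\cup F_h$ is a basis of $H_{j+h-1}$ after contracting $H_{j+h}$, and has size $k'_{j+h}$. The union of these sets over $h$, together with $k_j$ suitable elements of $E_j'$, is thus an information set $I_t$ of $\calC_j$. That is, restriction to $I_t$ is a bijection from $\calC_j$ to $\FF_2^{I_t}$.

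Let $b^t$ equal $D\theta_h$ on $B_{h,t}\cup F_h$ for each $h$, and zero elsewhere. The average of $b^1,\dots,b^D$ is at most $b^{(j)}$, since it equals $\theta_h$ on each $B_{h,t}$ and equals $D\theta_h\le\theta_{h+T-1}$ on $F_h$. By convexity,
\[
\sum_{c\in\calC_j}e^{-\kappa b^{(j)}(c)}\le\frac1D\sum_{t=1}^D\sum_{c\in\calC_j}e^{-\kappa b^t(c)}=2^{k_j}\prod_{h\ge1}\bigl(1+e^{-\kappa D\theta_h}\bigr)^{k'_{j+h}}.
\]
Since $\kappa D\theta_h\ge\frac12\eta\Lambda(L/2)^{h-1}\ge\eta\Lambda h/2$, this proves~\eqref{eq:share}.

\medskip\noindent\emph{Assembling the sparsifier.}
For each such $j$, apply \cref{lem:window} to $\calC_j$, with $E=E_j'$, weights $a_i/\tau_j\in[1/L,1]$ on $E$, and allowance $b^{(j)}$. Call the resulting quantities $d_j,\Gamma_j,u^{(j)},r^{(j)}$. By~\eqref{eq:d} and~\eqref{eq:share},
\[
\sum_jd_j\le\frac1{1-\eta}\Bigl(k\ln2+k\sum_{h\ge1}e^{-\eta\Lambda h/2}+\frac{\kappa^2n}{2\eta p_0}\Bigr)=\frac{\ln2+o(1)}{1-\eta}\,k.
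\]
Since $\beta^3n\le A_0k/\eta^2$, the sum $\sum_j\Gamma_j$ is at most $k$ times a constant depending on $\eta$. Also $L$ is a fixed power of $\ln(1/\eps)$, so $L/(\eps\beta)=o(\eps^{-2})$. Hence $u=\sum_j\tau_ju^{(j)}$ satisfies
\[
|\supp u|\le(1+\eta)\Bigl(\eta^3n+\frac2{\eps^2}\sum_jd_j\Bigr)+o(k/\eps^2)\le\bigl(2\ln2+O(\eta)+o(1)\bigr)\frac k{\eps^2}.
\]

Let $r=\sum_j\tau_jr^{(j)}$, and let $a^0$ be the restriction of $a$ to the coordinates set aside. Since $\sum_j\tau_jb^{(j)}\le\eta\eps a$, adding the errors of the groups gives
\[
|(a^0+u+r-a)(c)|\le(1+\eta)(1+2\eta)\eps\,a(c)\qquad\text{for all }c\in\calC.
\]
Finally, use \cref{thm:bkmt} to replace $r$ by a two-sided $(\eps/\eta)$-sparsifier $r'$ of size at most $A_0\eta^2k/\eps^2$. Since $r\le\eta^2a$, this adds an error of at most $\eta\eps\,a(c)$. The vector $a^0+u+r'$ has the required accuracy and size.
\end{proof}

\section{Codes That Resist Sparsification (Proof of Theorem~\ref{thm:lower})}\label{sec:lower}

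We use a random code. To rule out all candidate sparsifiers at once, we need each candidate to survive with probability only $2^{-\Omega(k^2)}$. For this we combine the classical doubling argument for covering codes (see~\cite{Coh83}) with concentration of measure.

\begin{lemma}\label{lem:hit}
For all $\eta,\delta\in(0,\frac12]$ there are $\zeta>0$ and $k_0$ for which the following holds. Let $k\ge k_0$, let $y\in\RR^n$ be nonzero, and let $\theta\in[-\eta,\eta]^n$ satisfy $\|\theta\|^2\le(1-\eta)2k\ln2$. If $x_1,\dots,x_k\in\FF_2^n$ are independent and uniform, then with probability at least $1-2^{-\zeta k^2}$ the sum $c$ of some nonempty subset of them satisfies
\[
\langle y,z(c)\rangle\ge\langle y,\theta\rangle-\delta\sqrt k\,\|y\|.
\]
\end{lemma}
\begin{proof}
Assume that $\|y\|=1$, and let $\mu$ be the uniform measure on $\FF_2^n$. Put $f(x)=\langle y,z(x)\rangle$, $t=\langle y,\theta\rangle-\delta\sqrt k/2$ and $V=\{x:f(x)\ge t\}$. Let $P$ be the product measure under which $z(x)$ has mean $\theta$. By Chebyshev's inequality, $P(V)\ge1-4/(\delta^2k)$. Moreover,
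\[
P(V)\ln\frac1{\mu(V)}-\ln2\le\KL(P\|\mu)\le\sum_i\frac{\theta_i^2(1+\theta_i^2)}2\le(1-\eta/2)k\ln2.
\]
Hence $\mu(V)\ge2^{-(1-\eta/3)k}$ for large $k$.

Let $\xi=\min(\eta/9,\delta^2/25)$ and $\ell=\lfloor\xi k\rfloor$. Let $\calC_i$ be the span of $x_1,\dots,x_i$, let $V_i=V+\calC_i$, and let $w_i=\mu(V_i)$. Then
\[
w_i\le w_{i+1}=2w_i-\mu\bigl(V_i\cap(V_i+x_{i+1})\bigr),
\]
and the last term has conditional expectation $w_i^2$. Call this step bad if $w_i\le2^{-\xi k}$ and $w_{i+1}<(2-\xi)w_i$. By Markov's inequality, each step is bad with conditional probability at most $2^{-\xi k}/\xi$. So, except with probability $2^k(2^{-\xi k}/\xi)^\ell$, fewer than $\ell$ of the first $k-\ell$ steps are bad. In that case $w_{k-\ell}>2^{-\xi k}$. Otherwise, using $2-\xi\ge2^{1-\xi}$, we would reach the contradiction $w_{k-\ell}\ge2^{(1-\xi)(k-2\ell)}\mu(V)\ge1$.

Fix such $x_1,\dots,x_{k-\ell}$, and let $F(x)=\max_{c\in\calC_{k-\ell}}f(x+c)$. Changing the $i$-th bit of $x$ changes $F$ by at most $2|y_i|$. Let $s=\sqrt{2\xi k\ln2}\le\delta\sqrt k/4$. By the bounded differences inequality, each of the events $F\ge\EE F+s$ and $F\le\EE F-s$ has measure at most $2^{-\xi k}$. Since $F\ge t$ on $V_{k-\ell}$, we have $t<\EE F+s$, and so $\mu(F\le t-2s)\le2^{-\xi k}$. Except with probability $2^{-\xi k\ell}$, one of the remaining $\ell$ strings $x_i$ therefore has $F(x_i)>t-2s\ge\langle y,\theta\rangle-\delta\sqrt k$.
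\end{proof}

\thmlower*
\begin{proof}
We may assume that $\eta<1/20$. In both parts, $\calC$ is spanned by $k$ independent uniform strings of length $n$.

\medskip\noindent\emph{Part 1.}
Let $m=\lfloor\alpha n+(1-\eta)\sqrt{2\ln2\cdot vkn}\rfloor$. For large $M_0$ we have $|m-\alpha n|\le2vn/\sqrt{M_0}$, and in particular $m\le n$. Since supersets of thick sets are thick, it suffices to rule out sets $S$ of size exactly $m$. Such a set is $\alpha$-thick exactly when $y=\mathbf 1_S-\alpha\mathbf 1$ satisfies $y(c)\ge0$ for all $c\in\calC$. For large $M_0$,
\[
\|y\|^2=vn+(1-2\alpha)(m-\alpha n)\ge(1-\eta/2)vn,
\]
and the entries of $\theta=\sqrt{(1-\eta)2k\ln2}\cdot y/\|y\|$ lie in $[-\eta,\eta]$. Apply \cref{lem:hit} with $\delta$ small in terms of $\eta$. Except with probability $2^{-\zeta k^2}$, some $c\in\calC$ has
\[
\langle y,z(c)\rangle\ge\bigl(\sqrt{(1-\eta)2\ln2}-\delta\bigr)\sqrt{(1-\eta/2)vkn}>(1-\eta)\sqrt{2\ln2\cdot vkn}\ge y([n]).
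\]
Then $y(c)=\frac12\bigl(y([n])-\langle y,z(c)\rangle\bigr)<0$, so $S$ is not thick. There are at most $2^n\le2^{k^2/M_0^2}$ sets $S$, and the generators are dependent with probability at most $2^{k-n}$. For large $M_0$, a union bound completes this part.

\medskip\noindent\emph{Part 2.}
We rule out sparsifiers of size at most $m=(1-20\eta)2\ln2\cdot k/\eps^2$, which suffices after renaming $\eta$. Let $\eps$ be small in terms of $\eta$, let $n=\lceil k/\eps^4\rceil$, and let $k\to\infty$. With probability tending to one, no coordinate of $\calC$ is identically zero and, by Hoeffding's inequality, every nonempty sum of generators has weight in $(1\pm2\eps^2)n/2$. We call such a code balanced. A balanced code has dimension $k$.

Let $\ell=\lfloor\eta k\rfloor$. Call a pair $(H,y)$ \emph{admissible} if $H\subseteq[n]$ has size $\ell$, the vector $y\ge0$ vanishes on $H$, its entries are multiples of $1/n$, and
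\[
|\supp y|\le m,\qquad y([n])\ge(1-3\eps)n,\qquad\max_iy_i\le\frac{4\eps n}{\eta k}.
\]
For fixed $\eps$ and $\eta$ there are $2^{O(k\log k)}$ admissible pairs. We claim that, with probability tending to one, each admissible pair has nonzero codewords $c,c'$ that vanish on $H$ and satisfy
\begin{equation}\label{eq:spread}
y(c')-y(c)\ge(1+\eta)(1-3\eps)\eps n.
\end{equation}

Fix a pair, and condition on the entries of the generators in $H$. There are $k-\ell$ linearly independent combinations of the generators that vanish on $H$, and outside $H$ these are independent uniform strings. By Cauchy--Schwarz, $\|y\|\ge y([n])/\sqrt m\ge\eps n/(2\sqrt k)$. The vector
\[
\theta=(1+\eta)\eps\,\mathbf 1_{\supp y}+\eta^2\sqrt k\,y/\|y\|
\]
therefore has entries at most $2\eps+8\eta\le9\eta$. It also satisfies $\|\theta\|\le(1+\eta)\eps\sqrt m+\eta^2\sqrt k\le(1-9\eta)\sqrt{2k\ln2}$, so $\|\theta\|^2\le(1-9\eta)\,2(k-\ell)\ln2$. Apply \cref{lem:hit} to these $k-\ell$ strings, with parameters $9\eta$ and $\eta^2$, once for $(y,\theta)$ and once for $(-y,-\theta)$. Except with probability $2^{-\Omega(k^2)}$, we obtain $c$ and $c'$ with
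\[
\langle y,z(c)\rangle\ge(1+\eta)\eps\,y([n])\qquad\text{and}\qquad\langle y,z(c')\rangle\le-(1+\eta)\eps\,y([n]).
\]
They satisfy~\eqref{eq:spread}, and they are nonzero if the code is balanced. A union bound proves the claim.

Fix a balanced code that satisfies the claim, and suppose that $a'$ is a two-sided $\eps$-sparsifier of size at most $m$. Let $H$ index the $\ell$ largest entries of $a'$. Averaging $a'(c)$ over $\calC$ gives $a'([n])\le(1+\eps)n$. Averaging it over the codewords that vanish on $H$ gives
\[
a'([n]\setminus H)\ge(1-\eps)(1-2\eps^2)(1-2^{\ell-k})n\ge(1-2\eps)n.
\]
Hence $a'(H)\le3\eps n$, and every entry outside $H$ is at most $3\eps n/\ell\le4\eps n/(\eta k)$. Obtain $y$ from $a'$ by setting the entries in $H$ to zero and rounding the others down to multiples of $1/n$. The rounding changes any sum of entries by at most $1$, so $(H,y)$ is admissible. The codewords in~\eqref{eq:spread} then satisfy
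\[
(1+\eta)(1-3\eps)\eps n-1\le a'(c')-a'(c)\le\bigl[(1+\eps)(1+2\eps^2)-(1-\eps)(1-2\eps^2)\bigr]\frac n2=(1+2\eps)\eps n.
\]
This is false when $\eps$ is small in terms of $\eta$ and $k$ is large.
\end{proof}

\end{document}
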